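\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\no}[1]{\mkern 1.5mu\overline{\mkern-1.5mu#1\mkern-1.5mu}\mkern 1.5mu}
\newcommand{\prev}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}

\title{A Short Proof of the Generalized Probabilistic Modus Ponens}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The generalized probabilistic modus ponens leads from the probability $x$ of a
conditional event $A|H$ and the prevision $y$ of the iterated conditional
$C|(A|H)$ to the probability $z$ of $C$. Sanfilippo, Pfeifer, and Gilio showed
that, for logically independent events $A,C,H$, the assessment $(x,y,z)$ is
coherent exactly when $x,y\in[0,1]$ and $xy\leq z\leq xy+1-x$. We derive this
theorem directly from the betting definition of coherence. Two explicit Dutch
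books give the bounds, and a weighted mean over four constituents, together with
a check on a single bet, gives the converse. No earlier theorem on coherence is
used, and $x=0$ is not a separate case.
\end{abstract}

\section{Introduction}
Modus ponens concludes $C$ from the premises $A$ and \emph{if $A$ then $C$}. When
the premises are uncertain and the conditional is read as the conditional event
$C|A$, they confine the probability of the conclusion to an interval (see, e.g.,
\cite{PK09,Wagner04}):
\begin{description}
\item[Probabilistic modus ponens] \emph{If $P(A)=x$ and $P(C|A)=y$, then $P(C)$
lies in $[xy,\,xy+1-x]$.}
\end{description}
Sanfilippo, Pfeifer, and Gilio \cite{SPG17} allowed the first premise to be a
conditional event $A|H$, which turns the second into an iterated conditional. For
logically independent $A,C,H$ they obtained the same interval:
\begin{description}
\item[Generalized probabilistic modus ponens] \emph{If $P(A|H)=x$ and
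$\prev[C|(A|H)]=y$ are coherently assessed, then the coherent values of $P(C)$
are exactly those in $[xy,\,xy+1-x]$.}
\end{description}
Their proof brings in a second iterated conditional, $C|(\no{A}|H)$, with
prevision $t$. A decomposition formula and the product formula give
$P(C)=xy+(1-x)t$. Most of the work then goes into showing that every
$(x,y,t)\in[0,1]^3$ is coherent. This is done through the geometric
characterization of coherence, which calls for the solvability of seven linear
systems, some of them split according to whether $x=0$. A related route is offered
by \cite[Theorem~3]{SPOG18}, which yields the same interval for a conclusion $B|K$
when $A,B,H,K$ are logically independent (so that $K\neq\Omega$). It rests on the
product formula, on the sharp Fr\'echet--Hoeffding bounds for conjoined
conditionals \cite{GS14}, and on a separate coherence check for $x=0$.

This paper gives a proof of the theorem of \cite{SPG17} that uses only the
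definitions and the three bets named in the statement. The key is to treat
$a=A|H$ as a single factor with values in $[0,1]$, so that the gain of a unit bet
on $C|(A|H)$ is $a(C-y)$. Auxiliary conditionals, the product formula, the
characterization of coherence, and the existence of coherent extensions can then
all be dispensed with.

Several ingredients have precedents. Gains of the form $Y(X-\mu)$, with $Y$ a
random quantity, underlie the general conditional previsions of Lad and Dickey
\cite{LD90}, studied further in \cite{BGS09}. Our two Dutch books express the
pointwise inequalities behind the Fr\'echet--Hoeffding bounds. Our four weights
are, after the substitution $z=xy+(1-x)t$, the solution of the first linear system
in the proof of \cite[Theorem~3]{SPG17}. Letting one solution settle many
subfamilies at once is the idea of the usual recursive check of coherence, as
applied in the proof of \cite[Theorem~3]{SPOG18}.

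Section~\ref{SEC:prelim} fixes the definitions. Section~\ref{SEC:gain} computes
the gain of a bet on the iterated conditional. Section~\ref{SEC:MP} proves the
theorem, and Section~\ref{SEC:concl} closes with some comments.

\section{Preliminary notions}\label{SEC:prelim}
We keep the notation of \cite{SPG17}. An event and its indicator share one symbol;
$AB$, $A\vee B$, and $\no{A}$ stand for conjunction, disjunction, and negation;
$\Omega$ and $\emptyset$ are the sure and the impossible event. Three events are
\emph{logically independent} if all eight combinations of their truth values are
possible.

\subsection{Coherent conditional prevision}
Let $X$ be a random quantity with finitely many values and let $H\neq\emptyset$.
Once a prevision $\mu$ is assessed for $X|H$, we identify $X|H$ with
$XH+\mu\no{H}$ (\cite{GS14}). A bet on $X|H$ with stake $s\in\mathbb{R}$ has gain
$s[(X|H)-\mu]=sH(X-\mu)$; it is called off when the \emph{conditioning event} $H$
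is false. An unconditional event $C$ is treated as $C|\Omega$.

\begin{definition}\label{DEF:coherence}{\rm
Let previsions $\mu_1,\ldots,\mu_n$ be assessed on $X_1|H_1,\ldots,X_n|H_n$. A
\emph{Dutch book} on the subfamily indexed by a nonempty set
$J\subseteq\{1,\ldots,n\}$ is a choice of real stakes $s_i$ for which the gain
\[
G=\sum_{i\in J}s_i\,[(X_i|H_i)-\mu_i]
\]
is strictly positive whenever $\HH_J=\bigvee_{i\in J}H_i$ is true. The assessment
is \emph{coherent} if no subfamily admits a Dutch book.}
\end{definition}
Since all stakes may change sign, this is the usual requirement
$\min G\leq 0\leq\max G$ on $\HH_J$ (\cite[Definition~1]{SPG17}). A coherent value
$x=P(A|H)$ lies in $[0,1]$, for otherwise $A-x$ or $x-A$ is strictly positive
throughout $H$. From now on we write
\[
a=A|H=AH+x\no{H},\qquad\text{so that}\quad 0\leq a\leq 1 .
\]

\subsection{Conjunction and iterated conditional}
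We need Definitions~2 and~3 of \cite{SPG17} only for an unconditional consequent;
see also \cite{GS14}.

\begin{definition}\label{DEF:iterated}{\rm
Let $P(A|H)=x\in[0,1]$. The \emph{conjunction} of $A|H$ and an event $C$ is
$(A|H)\wedge C=\min\{a,C\}$. The \emph{iterated conditional} $C|(A|H)$, with
assessed prevision $y$, is
\[
C|(A|H)=(A|H)\wedge C+y(1-a).
\]
Its conditioning event is $(a>0)$, that is, $AH\vee\no{H}$ if $x>0$ and $AH$ if
$x=0$.}
\end{definition}
The last clause is the convention of \cite[Remark~3]{SPG17} on when such a bet is
called off.

\section{A result on bets on iterated conditionals}\label{SEC:gain}
We first look at the bet on $C|(A|H)$ by itself.

\begin{proposition}\label{PROP:gain}
Let $A,C,H$ be logically independent, $P(A|H)=x\in[0,1]$, and
$\prev[C|(A|H)]=y$. Then
\begin{equation}\label{EQ:unit}
[C|(A|H)]-y=a(C-y),
\end{equation}
and the subfamily $\{C|(A|H)\}$ admits no Dutch book if and only if $y\in[0,1]$.
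\end{proposition}
\begin{proof}
As $C\in\{0,1\}$ and $a\in[0,1]$, we have $\min\{a,C\}=aC$, which gives
(\ref{EQ:unit}). On the conditioning event $(a>0)$, the gain $a(C-y)$ has the sign
of $C-y$. This event contains $AHC$ and $AH\no{C}$, so $C$ takes both values on
it. Hence there is no Dutch book exactly when $-y\leq 0\leq 1-y$. \qed
\end{proof}

\section{Generalized Modus Ponens}\label{SEC:MP}
The following statement comprises Theorems~4 and~$4'$ of \cite{SPG17}.

\begin{theorem}\label{THM:MP}
Let $A,C,H$ be logically independent. An assessment $(x,y,z)$ on
$\{A|H,\,C|(A|H),\,C\}$ is coherent if and only if $(x,y)\in[0,1]^2$ and
$z'\leq z\leq z''$, where
\[
z'=xy,\qquad z''=xy+1-x .
\]
In particular, every $(x,y)\in[0,1]^2$ is coherent on the two premises, and its
coherent extensions $z=P(C)$ form the interval $[z',z'']$.
\end{theorem}
\begin{proof}
Coherence forces $x\in[0,1]$ and, by Proposition~\ref{PROP:gain}, $y\in[0,1]$, so
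we assume both. By (\ref{EQ:unit}), the gain on any subfamily is
\begin{equation}\label{EQ:gain}
G=s_1(a-x)+s_2\,a(C-y)+s_3(C-z),
\end{equation}
where the omitted bets have stake zero.

\smallskip\noindent
\emph{Necessity.} The stakes $(s_1,s_2,s_3)=(-y,-1,1)$ and $(y-1,1,-1)$ give,
respectively,
\[
G=(1-a)C+(z'-z)\qquad\text{and}\qquad G=(1-a)(1-C)+(z-z'').
\]
Both products are nonnegative. Thus the first choice is a Dutch book if $z<z'$,
and the second is one if $z>z''$.

\smallskip\noindent
\emph{Sufficiency.} Let $z'\leq z\leq z''$. The four constituents contained in $H$
are possible by logical independence. Weight them as follows:
\[
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{7pt}
\begin{array}{c|cccc}
 & AHC & AH\no{C} & \no{A}HC & \no{A}H\no{C}\\ \hline
(a,C) & (1,1) & (1,0) & (0,1) & (0,0)\\
\text{weight} & xy & x(1-y) & z-z' & z''-z
\end{array}
\]
The weights are nonnegative and add up to $1$. The weighted means of $a$, $aC$,
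and $C$ are $x$, $xy$, and $z$. So, whatever the stakes, (\ref{EQ:gain}) has mean
zero, and $G\leq 0$ on some constituent contained in $H$. This excludes a Dutch
book on every subfamily containing $A|H$ or $C$, because for such a subfamily
$H\subseteq\HH_J$. The only other subfamily is $\{C|(A|H)\}$, which admits none by
Proposition~\ref{PROP:gain}. \qed
\end{proof}

\begin{remark}\label{REM:weak}
Logical independence served only to make the four constituents in the table
possible. Theorem~\ref{THM:MP} therefore holds under this weaker assumption. In
particular, taking $H=\Omega$ with $A,C$ logically independent gives the
non-nested rule, including the sharpness of its bounds.
\end{remark}

\begin{remark}
The auxiliary result \cite[Theorem~3]{SPG17} was not needed, but it follows from
the same table. Let $A,C,H$ be logically independent, assess $(x,y,t)\in[0,1]^3$
on $\{A|H,\,C|(A|H),\,C|(\no{A}|H)\}$, and use the weights with $z=xy+(1-x)t$.
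Since $\no{A}|H=1-a$, a unit bet on the third member has gain $(1-a)(C-t)$, whose
mean is $z-xy-(1-x)t=0$. Again no subfamily with $H\subseteq\HH_J$ admits a Dutch
book. Each remaining subfamily consists of one iterated conditional and is covered
by Proposition~\ref{PROP:gain}, applied to $A$ or to $\no{A}$. So $(x,y,t)$ is
coherent. A point outside the cube already fails on a single bet.
\end{remark}

\section{Concluding Remarks}\label{SEC:concl}
We obtained the generalized probabilistic modus ponens from the one expression
(\ref{EQ:gain}) for the gain. The argument also shows why nesting leaves the
bounds unchanged. The Dutch books use only that the antecedent $a$ lies in
$[0,1]$, so the extra value $x$ which it takes on $\no{H}$ cannot widen the
interval. The weights are carried by $H$, where $a$ is the ordinary indicator of
$A$, so that extra value cannot narrow the interval either.

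A similar agreement between nested and non-nested bounds is proved for two-premise
centering in \cite{SPOG18} and announced for weak contraposition in \cite{CPS26}.
Those rules have a conditional event in the consequent as well, a case that we
have not treated here.

\end{document}
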